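\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Pn}{\mathcal{P}_2(\R^d)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Qd}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Pp}{(\mathcal{P})}
\newcommand{\ppe}{(\mathcal{P}_\e)}
\newcommand{\Ie}{(\mathrm{I}_\e)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\schema}[2]{\par\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
\begin{center}\textbf{#1}\end{center}#2\end{minipage}}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
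\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal controls that do not depend on the viscosity]
{Mean-field control problems whose optimal control does not depend on the viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal feedback of a linear-quadratic mean-field control problem does not change when a heat diffusion is added. We ask which other problems have this property. We consider fully actuated Lipschitz dynamics, a quadratic control cost, and nonnegative state costs whose Wasserstein Lipschitz constant grows at most linearly. Suppose that, from every initial time and measure, some Lipschitz feedback is optimal both without viscosity and with one given viscosity. We prove that the value function then depends only on the barycenter and the covariance, and is a minimum of affine functions of the covariance whose slopes have the same trace. There is only one slope in dimension one, or if optimal feedbacks are unique. For linear dynamics and running costs with uniformly continuous L-derivative, we find all the problems with this property. Some are not quadratic: the final cost can be the smallest eigenvalue of the covariance.
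\end{abstract}

\maketitle

\section{Introduction}

Linear-quadratic (LQ) problems have a well-known feature: an additive noise raises the optimal cost and leaves the optimal feedback unchanged. This is the certainty equivalence principle, see \cite{Si,VW}. This article studies its converse for mean-field control.

In mean-field control, the state is the distribution $\mu_t$ of a large population, and a planner acts on it through a vector field $u$, see \cite{CD}. The dynamics and the cost that we consider are
\begin{gather}
\partial_t\mu_t+\dive\big((a(t,x,\mu_t)+u)\mu_t\big)=\e\Delta\mu_t,\label{e:pde}\\
\int_0^T\Big(\frac12\int_{\R^d}u'R(t)u\de\mu_t+F(t,\mu_t)\Big)\de t+G(\mu_T).\notag
\end{gather}
Ciampa and Rossi \cite{CR} proved that, for LQ data, the solutions of the viscous problems converge as $\e\to0$ to a solution of the deterministic one. Their proof rests on the fact that the optimal field $u(t,x)$ is the same for all $\e$. For the nonlinear problems of \cite{CR2}, they use a compactness argument instead. This suggests some questions about a problem whose optimal control does not depend on the viscosity:
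\begin{itemize}
\item Must its costs be quadratic in the displacement from the barycenter?
\item If not, which costs are possible?
\item Is it enough to test a single positive viscosity?
\end{itemize}

We work under the assumptions (H) of Section \ref{s:problem}, and we require the independence from every initial time and measure. For linear drifts, the first answer is positive if $d=1$ or if optimal feedbacks are unique (Theorem \ref{t:unique}). In general it is negative. For instance, let $a=0$, $F=0$, $R=I$, and let $G$ be the mean square distance of the population from its best-fitting hyperplane. The planner chooses a hyperplane and then solves an LQ problem. The noise costs the same for all hyperplanes, so it does not affect the choice.

Theorem \ref{t:class} shows that, for linear drifts and regular running costs, this mechanism accounts for all the examples, and that a single viscosity is enough. Both results come from Theorem \ref{t:structure}, which allows nonlinear nonlocal drifts and needs neither convexity nor differentiability of the costs.

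The closest earlier work that we know is by Josa-Fombellida and Rinc\'on-Zapatero \cite{JR}. They treat certainty equivalence as an inverse problem, for games with a scalar state. We know of no converse for mean-field control. Reductions of mean-field problems to finitely many moments are known when the data are assumed to have a special form, see \cite{Y,BHLPP}; here the form is a conclusion. Our main external tool is the theorem of Chen and Niles-Weed \cite{CN} on Wasserstein distances along the heat flow. We use it to prove a Liouville theorem on $\Pn$; a different one, for bounded functions that are harmonic along empirical measures, is given in \cite{Yu}. The perturbation argument of Section \ref{s:adjoint} is classical in the theory of semiconcave value functions, see \cite{CS} and, for measures, \cite{BF}.

Section \ref{s:problem} contains the assumptions and the statements. Section \ref{s:tools} collects the tools. In Section \ref{s:viscous} we compare the viscous and the deterministic problem, and in Section \ref{s:proof} we prove the theorems. Section \ref{s:concl} describes what remains open.

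\subsection{Notation}
A prime denotes transposition. The space $\Sy$ of symmetric $d\times d$ matrices has the Frobenius norm, and $\Sy_+$ is the cone of positive semi-definite ones. The space $\Pn$ of probability measures with finite second moment has the Wasserstein distance $W_2$. For $\mu\in\Pn$, we write $\bar\mu$ for the barycenter, $\Sigma_\mu$ for the covariance, and $|\mu|_2=(\int|x|^2\de\mu)^{1/2}$. Gaussian measures, possibly degenerate, are denoted by $\N(m,\Sigma)$. We set $\gamma_s=\N(0,sI)$, and $\xi$ is a random vector with law $\gamma_1$.

The norm and the scalar product of $L^2=L^2(\Omega;\R^d)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. If $X\in L^2$ has law $\mu$, we write $U(X)$ for $U(\mu)$ and $a(t,X)$ for $a(t,X,\mu)$. We say that $U$ has a \emph{uniformly continuous L-derivative} if, on an atomless $\Omega$, the map $X\mapsto U(X)$ is Fr\'echet differentiable with uniformly continuous differential.

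\section{Problem statement}\label{s:problem}

We use the following growth condition for a functional $U:\Pn\to\R$:
\begin{equation}\label{e:lip}
|U(\mu)-U(\nu)|\le L\,(1+|\mu|_2+|\nu|_2)\,W_2(\mu,\nu).
\end{equation}

\schema{Assumptions (H)}{
\begin{itemize}
\item \textbf{Drift:} $a:[0,T]\times\R^d\times\Pn\to\R^d$ is continuous, and
$|a(t,x,\mu)-a(t,y,\nu)|\le L(|x-y|+W_2(\mu,\nu))$.
\item \textbf{Control cost:} $R:[0,T]\to\Sy$ is continuous and positive definite. We set $D=R^{-1}$.
\item \textbf{State costs:} $F$ and $G$ are continuous and nonnegative, and $F(t,\cdot)$ and $G$ satisfy \eqref{e:lip}, with $L$ independent of $t$.
\end{itemize}}

The drift is \emph{linear} if $a(t,x,\mu)=A(t)x+\bar A(t)\bar\mu$. A functional is \emph{centered quadratic} if it has the form
\[
\mu\mapsto f(\bar\mu)+\tfrac12\tr(Q\Sigma_\mu)=f(\bar\mu)+\tfrac12\int_{\R^d}(x-\bar\mu)'Q(x-\bar\mu)\de\mu,
\]
where $Q\in\Sy_+$ and $f$ is any function. The state costs of \cite{CR} are centered quadratic and satisfy (H). A control term $B(t)u$ with $B$ continuous and invertible is covered by taking $Bu$ as the control.

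As in \cite[Section 4]{CR}, we use the stochastic formulation of \eqref{e:pde}.

\schema{Problem $\ppe$ from $(t,\mu)$, for $\e\ge0$}{
Minimize
\[
\int_t^T\Big(\tfrac12\ip{R(r)\alpha_r}{\alpha_r}+F(r,X_r)\Big)\de r+G(X_T),
\]
where $\mathrm{d}X_r=(a(r,X_r)+\alpha_r)\de r+\sqrt{2\e}\de W_r$. The infimum is over all filtered probability spaces with a Brownian motion $W$, all $\mathcal F_t$-measurable $X_t$ with law $\mu$, and all progressively measurable $\alpha$ with $\int_t^T\|\alpha_r\|^2\de r<\infty$.}

The value is denoted by $V^\e(t,\mu)$, with $V^\e(T,\cdot)=G$. For $\e=0$ we write $\Pp$ and $V$. In this case $W$ is omitted and the filtration can be taken constant.

A \emph{feedback} is a measurable field $u(r,x)$ with $\int_t^T(|u(r,0)|^2+\Lip(u(r,\cdot))^2)\de r<\infty$. It generates the control $\alpha_r=u(r,X_r)$, whose cost depends only on the law of $X_t$. Feedbacks that agree for almost every $r$ are identified. The property that we study is the following.

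\schema{Property $\Ie$, for $\e>0$}{
For every $(t,\mu)\in[0,T)\times\Pn$, there is a feedback that is optimal for both $\Pp$ and $\ppe$ from $(t,\mu)$.}

As in \cite{CR}, this feedback may depend on the initial condition. Our first result describes the value function and, for $t=T$, the final cost.

\begin{theorem}\label{t:structure}
Assume {\rm(H)}, and $\Ie$ for some $\e>0$. Then, for every $t\in[0,T]$, there are a compact set $\K_t\subset\Sy_+$ and a lower semicontinuous $\varphi_t:\R^d\times\K_t\to[0,+\infty]$ such that
\begin{equation}\label{e:env}
V(t,\mu)=\min_{P\in\K_t}\Big\{\tfrac12\tr(P\Sigma_\mu)+\varphi_t(\bar\mu,P)\Big\}\qquad\text{for all }\mu\in\Pn.
\end{equation}
Moreover, there is a matrix $M_t$, equal to $A(t)$ if the drift is linear, such that
\begin{equation}\label{e:quadric}
\tr P\qquad\text{and}\qquad \Qd_t(P):=\tr(PD(t)P)-2\tr(M_tP)
\end{equation}
are both constant on $\K_t$.
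\end{theorem}

The second result shows that more than one matrix is needed only if the planner sometimes has more than one optimal choice.

\begin{theorem}\label{t:unique}
Assume {\rm(H)}, and $\Ie$ for some $\e>0$. Assume also that either $d=1$, or $\Pp$ has only one optimal feedback from each $(t,\N(m,\Sigma))$ with $t<T$ and $\Sigma>0$. Then $G$ and all the functionals $V(t,\cdot)$ are centered quadratic. If the drift is linear, so are all the functionals $F(t,\cdot)$.
\end{theorem}

For the third result, let the drift be linear and let
\begin{equation}\label{e:F}
F(t,\mu)=f(t,\bar\mu)+\tfrac12\tr(Q(t)\Sigma_\mu),
\end{equation}
with $f$ and $Q\ge0$ continuous. For $P\in\Sy_+$, let $\Pi_t(P)$ be the solution of the Riccati equation
\begin{equation}\label{e:ric}
\dot\Pi+\Pi A+A'\Pi-\Pi D\Pi+Q=0,\qquad \Pi_T=P.
\end{equation}
It exists on $[0,T]$, lies in $\Sy_+$, and is continuous in $(t,P)$, see \cite[Chapter 8]{So}.

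\begin{theorem}\label{t:class}
Assume {\rm(H)}, with a linear drift. Assume that each $F(t,\cdot)$ has a uniformly continuous L-derivative, or else that $F$ has the form \eqref{e:F}. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\Ie$ holds for some $\e>0$;
\item[$(ii)$] from every $(t,\mu)$, there is a feedback that is optimal for $\ppe$ for all $\e\ge0$;
\item[$(iii)$] $F$ has the form \eqref{e:F}, and
\begin{equation}\label{e:G}
G(\mu)=\min_{P\in\K}\Big\{\tfrac12\tr(P\Sigma_\mu)+\varphi(\bar\mu,P)\Big\},
\end{equation}
where $\K\subset\Sy_+$ is compact, $\varphi:\R^d\times\K\to[0,+\infty]$ is lower semicontinuous, and
\begin{equation}\label{e:trace}
\text{the function }t\mapsto\tr\Pi_t(P)\text{ is the same for all }P\in\K.
\end{equation}
\end{itemize}
If $A(t)$, $R(t)$ and $Q(t)$ are multiples of the identity for all $t$, then \eqref{e:trace} holds if and only if all the matrices in $\K$ have the same eigenvalues, with the same multiplicities.
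\end{theorem}

In this isotropic case, \eqref{e:G} consists of one fixed quadratic form, evaluated in an orthonormal frame placed at the barycenter. The planner chooses the orientation of the frame and pays $\varphi$ for it.

\begin{remark}
The uniqueness assumption of Theorem \ref{t:unique} holds if the drift is linear and $X\mapsto F(t,X)$, $X\mapsto G(X)$ are convex. Indeed, the cost is then strictly convex in $\alpha$, and a feedback preserves full support. Hence, by Theorems \ref{t:unique} and \ref{t:class}, such a convex problem has property $\Ie$ if and only if its state costs are centered quadratic.
\end{remark}

\section{Value functions and the heat flow}\label{s:tools}

From now on (H) holds and $\e>0$ is fixed. In this section, $e$ stands for either $0$ or $\e$. Constants $C$ depend only on the data and on $\e$, and $K=1+|\mu|_2$.

\subsection{Bounds and dynamic programming}
Let $J_h(X,\alpha)$ be the running cost on $[t,t+h]$, including the control term. The dynamic programming principle reads
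\begin{equation}\label{e:dpp}
V^e(t,\mu)=\inf\big\{J_h(X,\alpha)+V^e(t+h,X_{t+h})\big\},
\end{equation}
see \cite{DPT}. One inequality follows by restricting a control. The other follows by gluing two controls, conditionally independently given $X_{t+h}$. An optimal control attains the infimum in \eqref{e:dpp}, and its restriction to $[t+h,T]$ is optimal.

\begin{lemma}\label{l:bounds}
Every control from $(t,\mu)$ with cost at most $V^e(t,\mu)+1$ satisfies
\[
\int_t^T\|\alpha_r\|^2\de r+\sup_r\|X_r\|^2\le CK^2.
\]
Moreover, $V^e(t,\cdot)$ satisfies \eqref{e:lip} with constant $C$, and $|V(t+h,\mu)-V(t,\mu)|\le CK^2h$.
\end{lemma}

\begin{proof}
The zero control costs at most $CK^2$, and $F,G\ge0$. This bounds $\alpha$, and Gronwall's lemma bounds $X$. Given $\nu$, enlarge the space so that it carries an $\mathcal F_t$-measurable variable with law $\nu$, optimally coupled with $X_t$. Using the same $\alpha$ from both initial states gives \eqref{e:lip}.

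For $e=0$, it follows that
\[
|V(t+h,X_{t+h})-V(t+h,\mu)|\le CK^2h+CK\int_t^{t+h}\|\alpha_r\|\de r,
\]
both for these controls and for $\alpha=0$. We insert this in \eqref{e:dpp}. The choice $\alpha=0$ bounds $V(t,\mu)-V(t+h,\mu)$ from above, and Young's inequality bounds it from below.
\end{proof}

\subsection{The adjoint variable}\label{s:adjoint}
Since the data are not differentiable, the next lemma replaces the maximum principle.

\begin{lemma}\label{l:adj}
Let $(X,\alpha)$ be optimal for $(\mathcal P_e)$ from $(t,\mu)$. Set $Y_r=-R(r)\alpha_r$ and $Y^h=\frac1h\int_t^{t+h}Y_r\de r$. For every $\mathcal F_t$-measurable $Z\in L^2$ and $0<h\le T-t$,
\begin{equation}\label{e:super1}
V^e(t,X_t+Z)\le V^e(t,\mu)+\ip{Y^h}{Z}+CK\sqrt h\,\|Z\|+C\|Z\|^2/h.
\end{equation}
If $e=0$, then $Y$ has a version with $\|Y_{r_1}-Y_{r_2}\|\le CK|r_1-r_2|^{1/2}$. For this version, for all $r\in[t,T)$ and $0<h\le T-r$,
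\begin{equation}\label{e:super2}
V(r,X_r+Z)\le V(r,X_r)+\ip{Y_r}{Z}+CK\sqrt h\,\|Z\|+C\|Z\|^2/h.
\end{equation}
In particular, if $\|Z\|^{2/3}\le T-r$, the last two terms can be replaced by $CK\|Z\|^{4/3}$.
\end{lemma}

\begin{proof}
Let $\zeta$ be an $H^1$ curve of $\mathcal F_t$-measurable elements of $L^2$, with $\zeta_T=0$. Then $X+\zeta$ is the trajectory of the control $\alpha+\dot\zeta+a(\cdot,X)-a(\cdot,X+\zeta)$. By (H) and Lemma \ref{l:bounds}, its cost minus the cost of $\alpha$ is at most
\begin{equation}\label{e:var}
\int_t^T\Big(-\ip{Y}{\dot\zeta}+C(K+\|Y\|)\|\zeta\|+C\|\dot\zeta\|^2+C\|\zeta\|^2\Big)\de r.
\end{equation}
The choice $\zeta_r=(1-(r-t)/h)_+Z$ and the Cauchy--Schwarz inequality give \eqref{e:super1}.

Let $e=0$. If also $\zeta_t=0$, then \eqref{e:var} is nonnegative by optimality. Replacing $\zeta$ with $\pm\theta\zeta$ and letting $\theta\downarrow0$, we find $|\int\ip{Y}{\dot\zeta}|\le CK(\int\|\zeta\|^2)^{1/2}$. Thus $\dot Y$ belongs to $L^2((t,T);L^2)$, with norm at most $CK$. This gives the H\"older bound, and hence $\|Y^h-Y_t\|\le CK\sqrt h$. Now \eqref{e:super2} follows from \eqref{e:super1} on $[r,T]$. For the last claim, take $h=\|Z\|^{2/3}$.
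\end{proof}

\subsection{A Liouville theorem}
We use two known facts about the heat flow.
\begin{itemize}
\item[(F1)] Suppose that $e^{c|x|^2}$ is integrable for $\mu$ and $\nu$, for some $c>0$. If their moments agree up to order $n$ and not up to order $n+1$, then $s^nW_2^2(\mu*\gamma_s,\nu*\gamma_s)$ has a finite limit as $s\to\infty$ \cite[Theorem 2.1]{CN}. If all moments agree, then $\mu=\nu$. Hence, for such measures, equal barycenters and covariances imply $W_2(\mu*\gamma_s,\nu*\gamma_s)=O(1/s)$.
\item[(F2)] If $s\mapsto\rho_s$ is a locally Lipschitz curve in $\Pn$, then for almost every $s$ there is $\beta\in L^2(\rho_s;\R^d)$ with $W_2(\rho_{s+k},(\mathrm{Id}+k\beta)_\#\rho_s)=o(|k|)$ as $k\to0$ \cite[Proposition 8.4.6]{AGS}. This applies to $\rho_s=\mu*\gamma_s$ on $(0,\infty)$, since $W_2(\rho_{s_1},\rho_{s_2})\le\sqrt d\,|\sqrt{s_1}-\sqrt{s_2}|$.
\end{itemize}

\begin{proposition}\label{p:liou}
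Let $U$ satisfy \eqref{e:lip}, and let $\tau\in\R$ be such that $U(\mu*\gamma_s)=U(\mu)+\tau s/2$ for all $\mu$ and $s\ge0$. Then $U(\mu)=\hat U(\bar\mu,\Sigma_\mu)$, where $\hat U:\R^d\times\Sy\to\R$ satisfies
\begin{equation}\label{e:shift}
\hat U(m,\Sigma+sI)=\hat U(m,\Sigma)+\tau s/2\qquad\text{for all }s\in\R.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[$(a)$] The function $\hat U(m,\cdot)$ is $L\sqrt d$-Lipschitz, and
\[
|\hat U(m_1,\Sigma)-\hat U(m_2,\Sigma)|\le C_dL\,(1+|m_1|+|m_2|+|\Sigma|^{1/2})\,|m_1-m_2|.
\]
\item[$(b)$] For $\Sigma,H\in\Sy$, set $X^s=m+(\Sigma+sI)^{1/2}\xi$ and $Z^s=H\xi/(2\sqrt s)$. Then
\begin{multline*}
\hat U(m,\Sigma+H)+\hat U(m,\Sigma-H)-2\hat U(m,\Sigma)\\
=\lim_{s\to\infty}\big[U(X^s+Z^s)+U(X^s-Z^s)-2U(X^s)\big].
\end{multline*}
\item[$(c)$] If $U\ge0$ and $\hat U(m,\cdot)$ is affine for every $m$, then $U$ is centered quadratic.
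\end{itemize}
\end{proposition}

\begin{proof}
Let $\mu$ have compact support, and let $\nu=\N(\bar\mu,\Sigma_\mu)$. By \eqref{e:lip} and (F1),
\[
|U(\mu)-U(\nu)|=|U(\mu*\gamma_s)-U(\nu*\gamma_s)|=O(\sqrt s)\,O(1/s)\to0.
\]
So $U(\mu)=U(\N(\bar\mu,\Sigma_\mu))$, and by continuity this holds on all of $\Pn$. We define $\hat U(m,\Sigma)=U(\N(m,\Sigma+sI))-\tau s/2$, for any $s$ with $\Sigma+sI\ge0$. The result does not depend on $s$, which gives \eqref{e:shift}.

As $s\to\infty$, we have $(\Sigma+sI)^{1/2}=\sqrt s\,I+\Sigma/(2\sqrt s)+O(s^{-3/2})$. Hence \eqref{e:lip} gives
\[
|\hat U(m,\Sigma_1)-\hat U(m,\Sigma_2)|\le L\big(2\sqrt{ds}+O(1)\big)\Big(\frac{|\Sigma_1-\Sigma_2|}{2\sqrt s}+O(s^{-3/2})\Big),
\]
and the first part of $(a)$ follows. The second part is \eqref{e:lip} for two translates of a Gaussian, with $s=|\Sigma|$.

The covariance of $X^s\pm Z^s$ is $\Sigma+sI\pm H+O(1/s)$. So $(b)$ follows from $(a)$ and \eqref{e:shift}.

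In case $(c)$, the function $\hat U(m_1,\cdot)-\hat U(m_2,\cdot)$ is affine. By $(a)$ it grows at most like $|\Sigma|^{1/2}$, so it is constant. Thus the slope does not depend on $m$. It is positive semi-definite because $U\ge0$.
\end{proof}

\section{Comparing the problems $\Pp$ and $\ppe$}\label{s:viscous}

In this section we assume $\Ie$. We show that Proposition \ref{p:liou} applies to $V(t,\cdot)$, and we study the resulting function of finitely many variables.

\subsection{The cost of the viscosity}

\begin{lemma}\label{l:const}
The difference $c(t):=V^\e(t,\mu)-V(t,\mu)$ does not depend on $\mu$.
\end{lemma}

\begin{proof}
Let $t<T$. Take $\mathcal F_t$-measurable $X,Z\in L^2$, and set $g_e(\theta)=V^e(t,X+\theta Z)$ for $e\in\{0,\e\}$. Both functions are Lipschitz on $[0,1]$. It is enough to show that their derivatives agree at each $\theta$ where both exist.

Let $u$ be a common optimal feedback from the law of $X+\theta Z$. Let $X^e$ be its trajectories from $X+\theta Z$, and $Y^{e,h}$ the corresponding averages of Lemma \ref{l:adj}. Applying \eqref{e:super1} to small positive and negative multiples of $Z$, we get
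\[
|\dot g_e(\theta)-\ip{Y^{e,h}}{Z}|\le CK\sqrt h\,\|Z\|.
\]
By Gronwall's lemma, $\|X^\e_r-X^0_r\|\le C_u\sqrt{r-t}$. Therefore
\[
\|Y^{\e,h}-Y^{0,h}\|\le\frac{C_u}{\sqrt h}\int_t^{t+h}\Lip(u(r,\cdot))\de r
\le C_u\Big(\int_t^{t+h}\Lip(u(r,\cdot))^2\de r\Big)^{1/2}.
\]
Letting $h\to0$ gives $\dot g_\e(\theta)=\dot g_0(\theta)$.
\end{proof}

\begin{proposition}\label{p:heat}
There is a Lipschitz function $\tau:[0,T]\to\R$ such that
\begin{equation}\label{e:heat}
V(t,\mu*\gamma_s)=V(t,\mu)+\tau(t)s/2\qquad\text{for all }t,\ \mu\text{ and }s\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Fix $t<T$ and $\mu$. Set $\rho_s=\mu*\gamma_s$ and $g(s)=V(t,\rho_s)$. The function $g$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. Fix $s>0$ such that $\dot g(s)$ and the field $\beta$ of (F2) exist. We claim that
\begin{equation}\label{e:claim}
\lim_{h\downarrow0}\frac{c(t)-c(t+h)}{h}=2\e\,\dot g(s).
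\end{equation}
The left-hand side depends neither on $s$ nor on $\mu$, so the claim gives \eqref{e:heat} for $t<T$. Then $\tau(t)=2(V(t,\gamma_1)-V(t,\delta_0))$ is Lipschitz by Lemma \ref{l:bounds}, and the case $t=T$ follows by continuity.

To prove the claim, take a common optimal feedback from $(t,\rho_s)$. Let $(X,\alpha)$ and $(X^\e,\alpha^\e)$ be the optimal pairs that it generates from the same $X_t$, and let $Y=-R\alpha$. By (F2) and \eqref{e:super2}, for $k$ of either sign,
\[
g(s+k)=V(t,X_t+k\beta(X_t))+o(|k|)\le g(s)+k\ip{Y_t}{\beta(X_t)}+o(|k|).
\]
Hence $\dot g(s)=\ip{Y_t}{\beta(X_t)}$. Set $\eta=\sqrt{2\e}\,(W_{t+h}-W_t)$, so that $X_t+\eta$ has law $\rho_{s+2\e h}$.

\emph{Lower bound.} Use the control $\alpha^\e$ in the deterministic problem, starting from $X_t+\eta$. This is allowed, because the filtration can be taken constant in $\Pp$. In $L^2$, the resulting trajectory differs from $X^\e$ by $O(\sqrt h)$ on $[t,t+h]$. At time $t+h$ the noise terms cancel, so the difference is $O(h^{3/2})$. By \eqref{e:dpp} and Lemma \ref{l:const},
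\begin{align*}
g(s+2\e h)&\le J_h(X^\e,\alpha^\e)+V(t+h,X^\e_{t+h})+O(h^{3/2})\\
&=g(s)+c(t)-c(t+h)+O(h^{3/2}).
\end{align*}
So the lower limit in \eqref{e:claim} is at least $2\e\dot g(s)$.

\emph{Upper bound.} The control $\alpha$ is a function of time and of $X_t$, so we can use it in the viscous problem. The resulting trajectory differs from $X$ by $O(\sqrt h)$, and it ends at $X_{t+h}+\eta+O(h^{3/2})$. Since $J_h(X,\alpha)=g(s)-V(t+h,X_{t+h})$, we obtain from \eqref{e:dpp} that
\begin{equation}\label{e:upper}
c(t)-c(t+h)\le V(t+h,X_{t+h}+\eta)-V(t+h,X_{t+h})+O(h^{3/2}).
\end{equation}
We now replace $\eta$ with $\tilde\eta:=2\e h\,\beta(X_t)$, whose norm is only $O(h)$.

Since $\alpha$ is continuous in $L^2$, we have $X_{t+h}=X_t+hw(X_t)+o(h)$ for some $w\in L^2(\rho_s;\R^d)$. Given $\delta>0$, choose a Lipschitz field $\tilde w$ within distance $\delta$ of $w$ in this space, and set $T_h=\mathrm{Id}+h\tilde w$. For both $\chi=\eta$ and $\chi=\tilde\eta$,
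\[
\|X_{t+h}+\chi-T_h(X_t+\chi)\|\le\delta h+o(h).
\]
By (F2), the laws of $X_t+\eta$ and $X_t+\tilde\eta$ are at distance $o(h)$. The map $T_h$ is $2$-Lipschitz for small $h$, and $\delta$ is arbitrary. So the laws of $X_{t+h}+\eta$ and $X_{t+h}+\tilde\eta$ are also at distance $o(h)$. Now \eqref{e:upper}, \eqref{e:super2} and the continuity of $Y$ give
\[
c(t)-c(t+h)\le\ip{Y_{t+h}}{\tilde\eta}+o(h)=2\e h\,\dot g(s)+o(h).\qedhere
\]
\end{proof}

\subsection{Reduction to barycenter and covariance}
By Propositions \ref{p:liou} and \ref{p:heat}, we can write
\[
V(t,\mu)=v(t,\bar\mu,\Sigma_\mu),\qquad v(t,m,\Sigma+sI)=v(t,m,\Sigma)+\tau(t)s/2.
\]
By Lemma \ref{l:bounds} and Proposition \ref{p:liou}$(a)$, the function $v$ is locally Lipschitz on $[0,T]\times\R^d\times\Sy$, and $C$-Lipschitz in $\Sigma$.

\begin{lemma}\label{l:conc}
For all $(t,m)$, the function $v(t,m,\cdot)$ is concave on $\Sy$.
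\end{lemma}

\begin{proof}
By continuity we may take $t<T$. Let $X^s,Z^s$ be as in Proposition \ref{p:liou}$(b)$. Apply \eqref{e:super2} to an optimal pair starting from $X^s$, with $r=t$ and $Z=\pm Z^s$, and add the two inequalities. For large $s$ we have $K\le C\sqrt s$, while $\|Z^s\|=|H|/(2\sqrt s)$. Hence
\[
V(t,X^s+Z^s)+V(t,X^s-Z^s)-2V(t,X^s)\le C|H|\sqrt h+\frac{C|H|^2}{sh}.
\]
Let $s\to\infty$ and then $h\to0$. By Proposition \ref{p:liou}$(b)$, the continuous function $v(t,m,\cdot)$ is midpoint concave, hence concave.
\end{proof}

We next write the Hamilton--Jacobi equation. Let $v$ be differentiable at $(t,m,\Sigma)$, with $0<t<T$ and $\Sigma\ge0$. Set $p=\nabla_mv$ and $P=2\nabla_\Sigma v$. Let $X$ have any law $\mu$ with barycenter $m$ and covariance $\Sigma$. The gradient of $V(t,\cdot)$ in $L^2$ at $X$ is $y=p+P(X-m)$. Using a time-independent control $\alpha\in L^2$ in \eqref{e:dpp}, we get
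\[
\partial_tv+\ip{y}{a(t,X)+\alpha}+\tfrac12\ip{R\alpha}{\alpha}+F(t,\mu)\ge0.
\]
An optimal control is continuous in time by Lemma \ref{l:adj}, so its initial value gives equality. Minimizing in $\alpha$, we find
\begin{equation}\label{e:HJ}
\partial_tv+\ip{p+P(X-m)}{a(t,X)}-\tfrac12p'Dp-\tfrac12\tr(PDP\Sigma)+F(t,\mu)=0.
\end{equation}
If the drift is linear, the second term equals $p'(A+\bar A)m+\tr(PA\Sigma)$.

We define $\K_t$ as the closure of the set of matrices $2\nabla_\Sigma v(t,m,\Sigma)$, taken over all $m\in\R^d$ and all points $\Sigma\in\Sy$ where $v(t,m,\cdot)$ is differentiable. This set is compact, and $\tr P=\tau(t)$ on it.

\begin{lemma}\label{l:quadric}
For each $t\in[0,T]$ there is a matrix $M_t$ such that $\Qd_t$, defined in \eqref{e:quadric}, is constant on $\K_t$. If the drift is linear, one can take $M_t=A(t)$, and $F(t,\cdot)$ satisfies the assumptions of Proposition \ref{p:liou}.
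\end{lemma}

\begin{proof}
Call $t\in(0,T)$ \emph{regular} if $\dot\tau(t)$ exists and $v$ is differentiable at $(t,m,\Sigma)$ for almost every $(m,\Sigma)$. By the theorems of Rademacher and Fubini, almost every $t$ is regular. Fix such a $t$. By (H), there is a sequence $s_n\to\infty$ such that
\[
s_n^{-1/2}\,\E\big[a(t,\sqrt{s_n}\xi)\,\xi'\big]\to M_t,\qquad 2F(t,\gamma_{s_n})/s_n\to q_t,
\]
with $|M_t|+|q_t|\le C$. For a linear drift, $M_t=A(t)$.

Let $v$ be differentiable at $(t,m,\Sigma)$. Then it is differentiable at $(t,m,\Sigma+sI)$, with the same $p$ and $P$, and with $\partial_tv$ increased by $\dot\tau(t)s/2$. Write \eqref{e:HJ} at this point, with $X=m+(\Sigma+sI)^{1/2}\xi$. As $s\to\infty$, we have $\|X-\sqrt s\xi\|=O(1)$. So (H) gives
\[
\|a(t,X)-a(t,\sqrt s\xi)\|=O(1),\qquad F(t,X)=F(t,\gamma_s)+O(\sqrt s).
\]
Dividing \eqref{e:HJ} by $s=s_n$ and passing to the limit, we obtain
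\begin{equation}\label{e:eik}
\Qd_t(P)=\sigma_t:=\dot\tau(t)+q_t.
\end{equation}
The number $\sigma_t$ does not depend on $(m,\Sigma)$, and $|\sigma_t|\le C$.

Now let $t\in[0,T]$ be arbitrary. Choose regular times $t_n\to t$, with $t_n=t$ if $t$ is regular, such that $(M_{t_n},\sigma_{t_n})$ converges. Call the limit $(M_t,\sigma_t)$. Let $v(t,m,\cdot)$ be differentiable at $\Sigma$, and choose points $(t_n,m_n,\Sigma_n)\to(t,m,\Sigma)$ where $v$ is differentiable. The gradients $\nabla_\Sigma v(t_n,m_n,\Sigma_n)$ are bounded. By Lemma \ref{l:conc}, each of their limit points is a supergradient of $v(t,m,\cdot)$ at $\Sigma$, hence it is the gradient. So $\Qd_t=\sigma_t$ on $\K_t$.

Finally, let the drift be linear and $t$ regular. Subtracting the equations \eqref{e:HJ} for $\mu$ and $\mu*\gamma_s$, and using \eqref{e:eik}, we get
\[
F(t,\mu*\gamma_s)-F(t,\mu)=q_ts/2
\]
whenever $v$ is differentiable at $(t,\bar\mu,\Sigma_\mu)$. These measures are dense: convolve a given measure with a small Gaussian, then apply an affine map close to the identity. By continuity, $F(t,\mu*\gamma_s)-F(t,\mu)=s(F(t,\gamma_1)-F(t,\delta_0))$ for all $\mu$, and then for all $t$.
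\end{proof}

\section{Proof of the main results}\label{s:proof}

\subsection{Proof of Theorem \ref{t:structure}}
For $P\in\K_t$, define
\[
\varphi_t(m,P)=\sup_{\Sigma\in\Sy}\big\{v(t,m,\Sigma)-\tfrac12\tr(P\Sigma)\big\}.
\]
This function is lower semicontinuous, and $\varphi_t(m,P)\ge v(t,m,0)\ge0$. We have $v(t,m,\Sigma)\le\frac12\tr(P\Sigma)+\varphi_t(m,P)$, with equality if $P/2$ is a supergradient of $v(t,m,\cdot)$ at $\Sigma$. By Lemma \ref{l:conc}, any limit of gradients at points tending to $\Sigma$ is such a supergradient, and the corresponding $P$ lies in $\K_t$. This proves \eqref{e:env}. It also shows that
\begin{equation}\label{e:dense}
\{P\in\K_t:\ \varphi_t(m,P)<\infty\text{ for some }m\}\quad\text{is dense in }\K_t.
\end{equation}
For $P$ in this set, $\tr(P\Sigma)$ is bounded from below on $\Sy_+$, because $V\ge0$. So $\K_t\subset\Sy_+$. We have seen that $\tr P=\tau(t)$ on $\K_t$, and Lemma \ref{l:quadric} gives the remaining claim. \qed

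\subsection{Proof of Theorem \ref{t:unique}}
We first show that $v(t,m,\cdot)$ is affine for all $(t,m)$. For $d=1$ this is \eqref{e:shift}. Assume therefore the uniqueness of optimal feedbacks. By continuity, we may take $t<T$.

\emph{Step 1: optimal controls are affine.} Let $(X,\alpha)$ be generated by an optimal feedback of $\Pp$ from a non-degenerate Gaussian. Let $m_r,\Sigma_r$ be the barycenter and covariance of $X_r$. The flow consists of homeomorphisms, so $\Sigma_r>0$. For $r<T$ and $Z\in L^2$, set
\[
\Lambda Z=\E\big[(X_r-m_r)Z'+Z(X_r-m_r)'\big].
\]
The variable $X_r+\theta Z$ has barycenter $m_r+\theta\,\E Z$ and covariance $\Sigma_r+\theta\Lambda Z+O(\theta^2)$. Let $\theta\to0$ from both sides in \eqref{e:super2}. The Lipschitz bounds for $v$ give
\[
|\ip{Y_r}{Z}|\le CK|\E Z|+C|\Lambda Z|.
\]
By the Hahn--Banach theorem, $\ip{Y_r}{Z}=p_r'\,\E Z+\frac12\tr(P_r\Lambda Z)$ for some $p_r\in\R^d$ and $P_r\in\Sy$, with $|p_r|\le CK$ and $|P_r|\le C$. In other words,
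\[
Y_r=p_r+P_r(X_r-m_r).
\]
The coefficients $p_r=\E Y_r$ and $P_r=\E[Y_r(X_r-m_r)']\Sigma_r^{-1}$ are continuous in $r$. If $v(r,m_r,\cdot)$ is differentiable at $\Sigma_r$, then $P_r=2\nabla_\Sigma v(r,m_r,\Sigma_r)$. To see this, use \eqref{e:super2} with small multiples of $Z=\frac12H\Sigma_r^{-1}(X_r-m_r)$, where $H\in\Sy$; then $\E Z=0$ and $\Lambda Z=H$.

\emph{Step 2: $v(t,m,\cdot)$ is differentiable everywhere.} By \eqref{e:shift}, it is enough to consider $\Sigma>0$. Let $\Sigma^n\to\Sigma$ be points of differentiability, with $2\nabla_\Sigma v(t,m,\Sigma^n)\to P$. Let $(X^n,\alpha^n)$ be generated by the optimal feedback from $X^n_t=m+(\Sigma^n)^{1/2}\xi$. By Step 1, $\alpha^n_r=k^n_r+N^n_rX^n_r$, with uniformly bounded deterministic coefficients. Along a subsequence, $(k^n,N^n)$ converges weakly-$*$ in $L^\infty(t,T)$ to some $(k,N)$.

Let $(X,\alpha)$ be generated by the feedback $u(r,x)=k_r+N_rx$ from $X_t=m+\Sigma^{1/2}\xi$. Since $X$ is continuous in $L^2$, approximation by step functions shows that
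\[
\sup_r\Big\|\int_t^r\big((k^n-k)+(N^n-N)X\big)\Big\|\to0.
\]
By Gronwall's lemma, $X^n\to X$ in $C([t,T];L^2)$. Hence $\alpha^n\to\alpha$ weakly in $L^2((t,T);L^2)$. The cost is lower semicontinuous along this sequence and $V$ is continuous, so $u$ is optimal from $(t,\N(m,\Sigma))$.

The curves $Y^n=-R\alpha^n$ and $Y=-R\alpha$ are uniformly H\"older continuous by Lemma \ref{l:adj}. So $Y^n_t\to Y_t$ weakly, and Step 1 gives $\E[Y_t(X_t-m)']=P\Sigma$. Thus $P$ is determined by the unique optimal feedback. It follows that the gradients of $v(t,m,\cdot)$ have a single limit point at $\Sigma$. The superdifferential of a finite concave function is the convex hull of these limit points \cite[Theorem 25.6]{Ro}, so $v(t,m,\cdot)$ is differentiable at $\Sigma$.

\emph{Step 3: $v(t,m,\cdot)$ is affine.} The set of all supergradients of a finite concave function has a convex closure, namely the closure of the domain of its conjugate \cite[Theorems 23.4 and 23.5]{Ro}. By Step 2 and Lemma \ref{l:quadric}, the strictly convex function $P\mapsto\Qd_t(2P)$ is constant on this convex set. So the set is a point. This is the concave case of the rigidity of entire differentiable solutions of eikonal equations, see \cite{CC}.

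\emph{Conclusion.} In both cases, Proposition \ref{p:liou}$(c)$ gives
\[
v(t,m,\Sigma)=v(t,m,0)+\tfrac12\tr(P(t)\Sigma)\qquad\text{for all }t\in[0,T],
\]
where $P:[0,T]\to\Sy_+$ is Lipschitz. Let the drift be linear. For almost every $(t,m)$, the function $v$ is differentiable at $(t,m,\Sigma)$ for all $\Sigma$. For all $\mu$ with $\bar\mu=m$, equation \eqref{e:HJ} then gives
\[
F(t,\mu)-F(t,\delta_m)=\tfrac12\tr\big((PDP-PA-A'P-\dot P)\Sigma_\mu\big).
\]
By continuity, for every $t$ the difference $F(t,\mu)-F(t,\delta_{\bar\mu})$ is a linear function of $\Sigma_\mu$ alone. Its matrix is positive semi-definite because $F\ge0$. \qed

\subsection{Proof of Theorem \ref{t:class}}
The implication $(ii)\Rightarrow(i)$ is immediate.

\emph{Step 1: a formula for the value.} Assume \eqref{e:F} and \eqref{e:G}, but not \eqref{e:trace}, and let $e\ge0$ be any viscosity. As in \cite{Y}, we separate the barycenter from the fluctuation, writing $X=m+\tilde X$ and $\alpha=\bar\alpha+\tilde\alpha$ with $\tilde X,\tilde\alpha$ centered. Then $\dot m=(A+\bar A)m+\bar\alpha$ and $m_t=\bar\mu$.

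Replace the final cost by the term of \eqref{e:G} with index $P$. By It\^o's formula for $\tilde X'\Pi(P)\tilde X$ and \eqref{e:ric}, the total cost becomes
\[
\Phi(P,\bar\alpha)+e\int_t^T\tr\Pi_r(P)\de r+\frac12\int_t^T\big\|R^{1/2}(\tilde\alpha_r+D\Pi_r(P)\tilde X_r)\big\|^2\de r,
\]
where
\[
\Phi(P,\bar\alpha)=\tfrac12\tr(\Pi_t(P)\Sigma_\mu)+\int_t^T\Big(\tfrac12\bar\alpha_r'R\bar\alpha_r+f(r,m_r)\Big)\de r+\varphi(m_T,P).
\]
The squared term vanishes for the feedback
\begin{equation}\label{e:u}
u(r,x)=\bar\alpha_r-D(r)\Pi_r(P)(x-m_r).
\end{equation}
Exchanging the infima over $P$ and over controls, we get
\begin{equation}\label{e:value}
V^e(t,\mu)=\min_{P\in\K,\ \bar\alpha\in L^2(t,T)}\Big\{\Phi(P,\bar\alpha)+e\int_t^T\tr\Pi_r(P)\de r\Big\}.
\end{equation}
The minimum exists: $\K$ is compact, and the functional is coercive in $\bar\alpha$ and lower semicontinuous when $P$ converges and $\bar\alpha$ converges weakly. Each minimizer gives an optimal feedback \eqref{e:u}. Under \eqref{e:trace}, the minimizers do not depend on $e$. This proves $(iii)\Rightarrow(ii)$.

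\emph{Step 2: the form of the costs.} Assume $(i)$. By Lemma \ref{l:quadric}, Proposition \ref{p:liou} applies to $F(t,\cdot)$. If the L-derivative of $F(t,\cdot)$ is uniformly continuous, the limit in part $(b)$ is zero, since $\|Z^s\|\to0$. Then part $(c)$ applies and gives \eqref{e:F}; the functions $f$ and $Q$ are continuous because $F$ is. Theorem \ref{t:structure} gives \eqref{e:G}, with $\K=\K_T$ and $\varphi=\varphi_T$. It remains to prove \eqref{e:trace}.

Every barycenter can be reached in positive time. So \eqref{e:value} and \eqref{e:dense} give, for $t<T$ and $\Sigma\ge0$,
\[
\lim_{\kappa\to\infty}\frac{2V(t,\N(0,\kappa\Sigma))}{\kappa}=\min_{P\in\K}\tr(\Pi_t(P)\Sigma).
\]
Call $P$ \emph{active} at time $t$ if it attains this minimum for some $\Sigma>0$. By \eqref{e:heat}, replacing $\Sigma$ with $\Sigma+sI$ adds $\tau(t)s$ to the minimum, for small $s$ of either sign. Hence
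\begin{equation}\label{e:active}
P\text{ is active at time }t\quad\Longrightarrow\quad\tr\Pi_t(P)=\tau(t).
\end{equation}

\emph{Step 3: every $P\in\K$ is active at every time.} Suppose that $t_1\in(0,T]$ is such that
\begin{equation}\label{e:ind}
\tr\Pi_{t_1}(P)\quad\text{and}\quad\Qd_{t_1}(\Pi_{t_1}(P))\quad\text{are constant on }\K.
\end{equation}
This holds for $t_1=T$, by Theorem \ref{t:structure}. In this step, all constants are uniform in $t_1$ and over $\K$.

Fix $P\in\K$. For $\tilde P\in\K$, set $E_r=\Pi_r(\tilde P)-\Pi_r(P)$. Let
\[
N=D\,\Pi_{t_1}(P)+\Pi_{t_1}(P)\,D-A-A',
\]
with $A$ and $D$ evaluated at $t_1$. Condition \eqref{e:ind} says that $\tr E_{t_1}=0$ and $\tr(E_{t_1}N)=-\tr(E_{t_1}DE_{t_1})$. Choose $\delta>0$ so that $\delta|N|\le1/2$, and set $S_{t_1}=I-\delta N>0$. Then, for some $c_0>0$,
\[
\tr(E_{t_1}S_{t_1})=\delta\tr(E_{t_1}DE_{t_1})\ge c_0|E_{t_1}|^2.
\]

We propagate this inequality backwards in time. Let $\hat A=A-D\Pi(P)$, and let $S_r$ solve $\dot S=\hat AS+S\hat A'$ for $r\le t_1$. Then $S_r$ is positive definite, bounded, and independent of $\tilde P$. By \eqref{e:ric}, $\dot E=-E\hat A-\hat A'E+EDE$. Since $E$ is bounded, Gronwall's lemma gives $|E_r|\le C|E_{t_1}|$. Moreover,
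\[
\frac{\mathrm d}{\mathrm dr}\tr(E_rS_r)=\tr(E_rDE_rS_r)\le C|E_{t_1}|^2.
\]
Therefore $\tr(E_tS_t)\ge(c_0-C(t_1-t))|E_{t_1}|^2$. Let $t_0=\max(0,t_1-c_0/C)$. Since $\tilde P$ is arbitrary, $P$ is active at all times in $[t_0,t_1)$.

By \eqref{e:active} and continuity, $\tr\Pi_t(P)=\tau(t)$ on $[t_0,t_1]$, for every $P\in\K$. The trace of \eqref{e:ric} reads
\[
\frac{\mathrm d}{\mathrm dt}\tr\Pi_t(P)=\Qd_t(\Pi_t(P))-\tr Q(t).
\]
So \eqref{e:ind} also holds at $t_0$. After finitely many repetitions we reach $t=0$. This proves \eqref{e:trace}, and hence $(i)\Rightarrow(iii)$.

\emph{Step 4: the isotropic case.} Identify $A,D,Q$ with scalars, and let $\pi$ solve the scalar equation \eqref{e:ric} with $\pi_T=0$. Set
\[
k_t=\exp\Big(2\int_t^T(A-D\pi)\de r\Big),\qquad n_t=\int_t^TDk\de r.
\]
Differentiation shows that $\Pi_t(P)=\pi_tI+k_tP(I+n_tP)^{-1}$. The numbers $n_t$ fill an interval $[0,n_0]$ with $n_0>0$, and $\tr(P(I+nP)^{-1})$ is the derivative in $n$ of $\log\det(I+nP)$. So \eqref{e:trace} holds if and only if the polynomial $n\mapsto\det(I+nP)$ is the same for all $P\in\K$. This is the equality of the eigenvalues. \qed

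\subsection{An example with a non-quadratic running cost}\label{s:example}
We show that, for $d\ge2$, neither the uniqueness in Theorem \ref{t:unique} nor the assumption on $F$ in Theorem \ref{t:class} can be removed.

Let $a=0$ and $R=I$. Let $\lambda_1\le\dots\le\lambda_d$ denote the eigenvalues of a symmetric matrix. Given $p_1\ge\dots\ge p_d\ge0$ and $q_1\ge\dots\ge q_d\ge0$, set
\[
F(\mu)=\tfrac12\sum_iq_i\lambda_i(\Sigma_\mu),\qquad
G(\mu)=\tfrac12\sum_ip_i\lambda_i(\Sigma_\mu)=\min_{O\in O(d)}\tfrac12\tr\big(O\diag(p)O'\Sigma_\mu\big).
\]
The last formula, and the analogous one for $F$, show that (H) holds. If the first $d-k$ weights equal $2$ and the others vanish, the cost is the mean square distance from the best-fitting affine $k$-plane. The running cost is not centered quadratic unless all the $q_i$ are equal.

Let $\dot\pi_i=\pi_i^2-q_i$ with $\pi_i(T)=p_i$. By comparison, $\pi_1\ge\dots\ge\pi_d\ge0$. Along any admissible trajectory with covariance $\Sigma_r$, consider the absolutely continuous function
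\[
\psi(r)=\tfrac12\sum_i\pi_i(r)\lambda_i(\Sigma_r)=\min_{O\in O(d)}\tfrac12\tr\big(O\diag(\pi(r))O'\Sigma_r\big).
\]
Given $r$, choose $O$ with $O'\Sigma_rO=\diag(\lambda_i(\Sigma_r))$, and let $\Pi=O\diag(\pi(r))O'$. The term of the minimum with this fixed $O$ touches $\psi$ from above at $r$. For almost every $r$, it therefore has the same derivative as $\psi$, which gives
\[
\dot\psi+\tfrac12\|\alpha_r\|^2+F(X_r)=\tfrac12\|\alpha_r+\Pi(X_r-\E X_r)\|^2+\e\sum_i\pi_i(r).
\]
So every control costs at least $\psi(t)+\e\int_t^T\sum_i\pi_i\de r$.

Now choose $O$ once, at the initial time, and use $u(r,x)=-O\diag(\pi(r))O'(x-\bar\mu)$. Then $O'\Sigma_rO$ stays diagonal, and its entries solve $\dot l_i=-2\pi_il_i+2\e$. Since $\pi_i\ge\pi_{i+1}$, they stay in increasing order. So the squared term vanishes at all times, and this feedback is optimal for every $\e\ge0$.

\section{Conclusions and future perspectives}\label{s:concl}

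Under (H), suppose that from every initial condition some optimal feedback remains optimal for one positive viscosity. Then the value function depends on the measure only through its first two moments. For linear drifts with unique optimal feedbacks, the problem is LQ up to arbitrary costs on the barycenter. For linear drifts with regular running costs, the only further possibility is a choice among LQ problems on which the noise has the same cost.

Three cases remain open. For nonlinear drifts, Theorems \ref{t:structure} and \ref{t:unique} give necessary conditions only. For non-smooth running costs without uniqueness, we have Theorem \ref{t:structure} and the examples of Section \ref{s:example}, but no complete list. Finally, we do not treat singular control matrices $B$, which are allowed in \cite{CR}. Some controllability must be assumed there, since for $B=0$ the zero control is optimal for every cost and every viscosity.

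\end{document}
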